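\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand\EE{\mathbb E}
\newcommand\ZZ{\mathbb Z}
\newcommand\WW{\mathbb W}
\newcommand\ii{\mathbf i}
\newcommand\eps{\epsilon}
\newcommand\negl{O(N^{-\infty})}
\newcommand\dTV{d_{\mathrm{TV}}}
\DeclareMathOperator\Var{Var}
\DeclareMathOperator\Cov{Cov}
\DeclareMathOperator\Tr{Tr}

\title[The $N^{2/5}$ threshold for independent GUE processes]{The $N^{2/5}$ threshold for independent GUE processes on rail yard graphs with evenly spread weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

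\begin{document}

\begin{abstract}
We consider dimers on a rail yard graph of size $N$ in which $n$ different edge weights create $n$ particle processes along an empty right boundary. We let $n\to\infty$ with $n=o(\sqrt N/\log N)$. We assume that the $n$ weights are evenly spread over a compact interval and are each used about $N/n$ times, and that the other columns, a positive proportion of all, have sign $+$ and nondegenerate weights. The left boundary may be any admissible partition with parts $O(N)$. Any fixed number of the processes then converge to independent GUE minor processes. We prove that the whole family is asymptotically independent in total variation if and only if $n=o(N^{2/5})$. When $n\gg N^{2/5}$, its law is asymptotically singular to every product measure. An example shows that the lower bound can fail when each weight is used only a bounded number of times.
\end{abstract}

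\maketitle

\section{Introduction}

The Gaussian Unitary Ensemble (GUE) of size $d$ is the law on $d\times d$ Hermitian matrices with density proportional to $e^{-\Tr X^2/2}$. The eigenvalues of the upper left corners of such a matrix form an interlacing array, called the GUE minor process with $d$ levels.

In a random perfect matching of a large planar graph, this process is expected wherever the frozen boundary touches a side of the domain. Johansson and Nordenstam \cite{JN} found it in the Aztec diamond, and Okounkov and Reshetikhin \cite{OR} found it in plane partitions. Lozenge tilings of trapezoids were treated in \cite{GP,No}, general domains in \cite{AG}, and square-hexagon lattices in \cite{BL}. For doubly periodic Aztec diamonds, Berggren and Bradinoff \cite{BB} recently obtained a marked version of the process.

One model may contain several GUE minor processes. Two coupled ones appear in \cite{AM}. Mkrtchyan \cite{Mk} showed that periodic weights split a tangent point of a plane partition into several. On the rail yard graphs of \cite{RYG}, Li \cite{Li} obtained $n$ asymptotically independent GUE processes for every fixed $n$. There the $n$ weights have exponentially large ratios, and the left boundary consists of finitely many widely separated segments.

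We ask how large $n$ can be if the weights stay bounded. In a graph of size $N$, neighboring tangent points are typically at distance of order $N/n$ and fluctuate on the scale $\sqrt N$. This suggests that independence should last until $n$ is about $\sqrt N$. It ends much earlier.

\begin{theorem}\label{t:rough}
Consider a rail yard graph of size $N$ with empty right boundary and no columns of type $(R,-)$. Suppose that the $(L,-)$ columns carry $n$ evenly spread weights, each about $N/n$ times, and that a positive proportion of the columns have sign $+$ and nondegenerate weights. Let $n\to\infty$ with $n=o(\sqrt N/\log N)$, and observe each of the $n$ processes at the right boundary to a fixed depth. For every admissible left boundary partition with parts $O(N)$, the following hold.
\begin{enumerate}
\item Any fixed number of the processes converge to independent GUE minor processes.
\item The total variation distance from the joint law of all $n$ processes to the set of product measures tends to $0$ if and only if $n=o(N^{2/5})$. It tends to $1$ if $n/N^{2/5}\to\infty$.
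\end{enumerate}
\end{theorem}

The exact hypotheses and the quantitative bounds are in Assumption \ref{a} and Theorem \ref{t:main}. The exponent has a short explanation. Level repulsion gives neighboring processes a correlation of order $n^2/N$. There are about $n$ neighboring pairs, so this correlation can be detected once $\sqrt n\cdot n^2/N$ is large. Most of the work goes into showing that the left boundary can neither cancel this effect nor create a larger one.

Our result compares with earlier work as follows.
\begin{itemize}
\item To our knowledge, earlier results concern a fixed number of tangent points. Here their number is a power of $N$, and the upper and lower bounds on that power match.
\item The left boundary needs no gaps and no limiting profile, and the ratios of consecutive weights tend to $1$. On the other hand we need order $N$ columns of sign $+$, and our hypotheses do not include the exponential regime of \cite{Li}.
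\item In \cite{Li}, one term dominates the expansion of the boundary Schur function found in \cite{Li2}. We apply that expansion to the random partition instead and keep all its terms as a signed measure. The left boundary then acts by convolution with a probability measure, which we control by monotone couplings. We never compute the asymptotics of the boundary Schur function.
\end{itemize}

Section \ref{s:back} describes the model and states the main theorem. Section \ref{s:fact} introduces the signed measure, and Section \ref{s:left} studies the factor that comes from the left boundary. In Section \ref{s:marg} we locate the $n$ groups of particles and reduce the problem to a single column. Convergence to GUE is proved in Section \ref{s:gue}, and independence below the threshold in Section \ref{s:ind}. Section \ref{s:low} contains the lower bound and the example.

\section{Background}\label{s:back}

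This section fixes the model, states the main theorem, and recalls the formulas that we use. We write $[n]=\{1,\dots,n\}$, $|y|=\sum_iy_i$ and $\Delta(y)=\prod_{i<j}(y_i-y_j)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or matrix, and the $\ell^1$ norm of a measure.

\subsection{Weighted rail yard graphs}

A rail yard graph has columns $i=l,\dots,r$. Each has a positive weight $w_i$ and a type. As in \cite{Li}, the allowed types are $(L,-)$, $(L,+)$ and $(R,+)$. By \cite{RYG}, a dimer covering with left boundary $\lambda$ and empty right boundary is the same as a sequence of partitions
\[
\lambda=\lambda^{(l)},\ \lambda^{(l+1)},\ \dots,\ \lambda^{(r+1)}=\emptyset .
\]
According to the type of column $i$, one obtains $\lambda^{(i+1)}$ from $\lambda^{(i)}$ by removing a horizontal strip, adding a horizontal strip, or adding a vertical strip. Each box of that strip has weight $w_i$. The probability of a covering is proportional to the product of these weights.

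We choose an index $t$ and call the columns $i\ge t$ the \emph{boundary layer}.

\begin{assumption}\label{a}
The numbers $d\ge1$ and $K\ge2$ are fixed. All other data depend on $N\to\infty$, with $n\to\infty$ and $n=o(\sqrt N/\log N)$.
\begin{enumerate}
\item The weights of the $(L,-)$ columns take $n$ values $K\ge x_1>\dots>x_n\ge1/K$, and $1/(Kn)\le x_h-x_{h+1}\le K/n$.
\item The number $m_h$ of $(L,-)$ columns of weight $x_h$ satisfies $N/(Kn)\le m_h\le KN/n$.
\item Between $N/K$ and $KN$ of the columns $i<t$ have sign $+$. Every column of sign $+$ has $w_i\in[1/K,K]$, and $w_ix_1\le1-1/K$ if its type is $(L,+)$.
\item The boundary layer has at most $Kn$ columns. For each $h$, exactly $d$ of them are $(L,-)$ columns of weight $x_h$.
\item The partition $\lambda$ is admissible, meaning that it has at most $M=\sum_hm_h$ parts, and $\lambda_1\le KN$.
\end{enumerate}
\end{assumption}

An example is the Aztec diamond, where $\lambda=\emptyset$ and the types $(R,+)$ and $(L,-)$ alternate. Give the $(R,+)$ columns weight $1$, repeat the weights $x_h=2-h/n$ periodically, and let the boundary layer be the last $d$ periods.

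\begin{definition}
For $i\ge t$, let $d_h(i)$ count the $(L,-)$ columns of weight $x_h$ with index at least $i$, and let $k(i)=\sum_hd_h(i)$. The \emph{particles} at $i$ are the numbers $\lambda^{(i)}_j+k(i)-j$, $j\in[k(i)]$. Starting from the top, cut them into consecutive \emph{blocks} $Y^1(i),\dots,Y^n(i)$ of sizes $d_1(i),\dots,d_n(i)$. The $h$th process is $Y^h=(Y^h(i))_{i\ge t}$. Set
\[
\mathcal D_N=\inf_{Q_1,\dots,Q_n}\dTV\big(\mathrm{Law}(Y^1,\dots,Y^n),\ Q_1\otimes\dots\otimes Q_n\big),
\]
where the $Q_h$ range over all probability measures.
\end{definition}

Constants $c,C>0$ depend only on $d$, $K$ and, where relevant, a fixed number of blocks under consideration. Inequalities are asserted for large $N$. The symbol $\negl$ denotes a quantity that decays faster than every power of $N$. We put
\[
\eps=\frac n{\sqrt N}=o\Big(\frac1{\log N}\Big),\qquad \rho=\sqrt n\,\eps^2=\frac{n^{5/2}}N .
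\]

\begin{theorem}\label{t:main}
Suppose that Assumption \ref{a} holds, and let $A_h,B_h$ be given by \eqref{AB}.
\begin{enumerate}
\item Let $J=J(N)\subset[n]$ have fixed size. For $h\in J$ and $q\in[d]$, choose any $i_{h,q}\ge t$ with $d_h(i_{h,q})=q$. Then the arrays $\big((Y^h(i_{h,q})-A_h)/B_h\big)_{q\in[d]}$, $h\in J$, converge jointly to independent GUE minor processes with $d$ levels.
\item $\mathcal D_N\le C(\rho+\eps)$.
\item $\mathcal D_N\ge c\min(\rho^2,1)$ and $\mathcal D_N\ge1-C\rho^{-1/2}$.
\end{enumerate}
\end{theorem}

\subsection{Schur generating functions}

Let $k=dn$. Let $\bar x=(\bar x_1,\dots,\bar x_k)$ list $x_1,\dots,x_n$ in this order, each $d$ times, and define $h(j)$ by $\bar x_j=x_{h(j)}$. A vector $u$ of length $k$ splits accordingly into blocks $u^1,\dots,u^n$. Let $\mathbf z$ list the weights of the $(L,-)$ columns $i<t$, and let
\[
H(u)=\prod_{i<t\text{ of type }(R,+)}(1+w_iu)\prod_{i<t\text{ of type }(L,+)}(1-w_iu)^{-1}.
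\]
The branching rule and the Cauchy identities give the Schur generating function of $\lambda^{(t)}$ (see \cite[Lemma 2.13]{Li}, and \cite{BG} for the notion):
\begin{equation}\label{sgf}
\mathcal S(u):=\EE\,\frac{s_{\lambda^{(t)}}(u)}{s_{\lambda^{(t)}}(\bar x)}=\frac{s_\lambda(u,\mathbf z)}{s_\lambda(\bar x,\mathbf z)}\prod_{j=1}^k\frac{H(u_j)}{H(\bar x_j)} .
\end{equation}
The ratio $H(x_hv)/H(x_h)$ is the generating function of a sum of order $N$ independent, uniformly nondegenerate Bernoulli and geometric variables. Let $b_h$ and $b_h'$ be the mean and variance of this sum. Then $0\le b_h\le CN$, $b'_h\asymp N$ and $b_h-b_{h+1}\ge cN/n$. Also
\begin{equation}\label{Hb}
|H(x_he^{a+\ii\theta})|\le H(x_h)\exp(b_ha+CNa^2-cN\theta^2),\qquad |a|\le c,\ |\theta|\le\pi .
\end{equation}

For a strictly decreasing integer vector $y$ of length $q$, put
\[
\delta=(q-1,\dots,0),\qquad \dim y=\frac{\Delta(y)}{\Delta(\delta)},\qquad \chi_y(v)=\frac{s_{y-\delta}(v)}{\dim y}=\frac{\det[v_i^{y_j}]}{\Delta(v)\dim y}.
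\]
We identify vectors with diagonal matrices. The Harish-Chandra--Itzykson--Zuber formula \cite{HC,IZ} reads
\begin{equation}\label{hciz}
\int_{U(q)}e^{\Tr(aUyU^*)}dU=\Delta(\delta)\frac{\det[e^{a_iy_j}]}{\Delta(a)\Delta(y)}=\frac{\Delta(e^a)}{\Delta(a)}\chi_y(e^a).
\end{equation}
Its first equality holds for real $y$ too.

Let $\WW$ be the set of strictly decreasing vectors in $\ZZ^d$. A finite signed measure $\alpha$ on $\WW^n$ has the transform $\hat\alpha(v)=\sum_y\alpha(y)\prod_h\chi_{y^h}(v^h)$, defined for $|v_j|=1$. The measure is recovered from the Fourier coefficients by
\begin{equation}\label{inv}
\alpha(y)=\prod_h\dim y^h\cdot[v^y]\Big(\hat\alpha(v)\prod_h\Delta(v^h)\Big).
\end{equation}
A real Laurent series that converges near the torus and is symmetric within blocks is the transform of a measure with exponential tails. Setting $v^h=1$ sums out block $h$.

By the Littlewood--Richardson rule, $\chi_y\chi_{y'}$ is a convex combination of functions $\chi_{y''}$. Multiplication of transforms therefore defines a convolution $\star$ with $\|\alpha\star\alpha'\|\le\|\alpha\|\|\alpha'\|$. It preserves probability measures and product measures. For $f(v)=\sum_j\check f(j)v^j$ with $f(1)=1$, let $\pi_f$ be the measure on $\WW$ with transform $\prod_{i\le d}f(v_i)$. If $\mathbf 1_\kappa$ is the point mass at $\kappa\in\WW$, then \eqref{inv} gives
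\begin{equation}\label{km}
(\mathbf 1_\kappa\star\pi_f)(y)=\frac{\Delta(y)}{\Delta(\kappa)}\det[\check f(y_i-\kappa_j)].
\end{equation}

\section{Factorization through a Signed Measure}\label{s:fact}

Let $P$ be the law of $(Y^1(t),\dots,Y^n(t))$ on $\WW^n$. In this section we relate $P$ to a signed measure in which the left boundary is a separate convolution factor.

Write $u_j=\bar x_jv_j$. A prime on a sum or product restricts it to pairs $i<j$ with $h(i)\ne h(j)$. Define measures $\omega$ and $\nu$ on $\WW^n$ by
\begin{equation}\label{nu}
\hat\omega(v)=\frac{s_\lambda(u,\mathbf z)}{s_\lambda(\bar x,\mathbf z)},\qquad R(v)={\prod}'\frac{u_i-u_j}{\bar x_i-\bar x_j},\qquad \hat\nu(v)=\hat\omega(v)R(v)\prod_{j}\frac{H(u_j)}{H(\bar x_j)} .
\end{equation}
By the Littlewood--Richardson rule, $\omega$ is a probability measure, and its coordinates lie in $[0,KN+d]$. The signed measure $\nu$ has total mass $1$. Its moments are the quantities computed by the block differential operators of \cite{Li}.

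\begin{lemma}\label{l:sort}
The measure $\nu$ is supported on vectors with $k$ distinct coordinates, and its image under decreasing rearrangement is $P$. Moreover $\|\nu-P\|=\|\nu\|-1$.
\end{lemma}

\begin{proof}
For strictly decreasing $\ell\in\ZZ^k$, let $F_\ell(u)=\det[u_i^{\ell_j}]/\prod_h\Delta(u^h)$. By \eqref{sgf},
\[
\hat\nu(v)=\mathcal S(u)R(v)=\sum_\ell P(\ell)\frac{F_\ell(u)}{F_\ell(\bar x)}.
\]
Laplace expansion gives $F_\ell(u)=\sum_y\pm\prod_hs_{y^h-\delta}(u^h)$, summed over the $y\in\WW^n$ that are rearrangements of $\ell$. This is the formula of \cite{Li2}. Hence
\[
\nu(y)=\pm P(\ell)\prod_hs_{y^h-\delta}(\bar x^h)\Big/F_\ell(\bar x),
\]
and these numbers add up to $P(\ell)$.

For $u_1>\dots>u_k>0$ the matrix $[u_i^{\ell_j}]$ is totally positive. By the generalized Hadamard inequality \cite[Chapter 1]{Pi}, the determinant of such a matrix is at most the product of the determinants of its diagonal blocks. Letting $u\to\bar x$ gives $\nu(\ell)\ge P(\ell)$. Thus $|\nu(y)-P(y)|=|\nu(y)|-P(y)$ for all $y$.
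\end{proof}

\section{The Left Boundary}\label{s:left}

In this section we show that the tangent points are well separated and that $\omega$ is close to a product measure. Both statements hold for every $\lambda$ allowed by Assumption \ref{a}.

Arrange the $M$ weights $(\bar x,\mathbf z)$ in some order. Consider a random Gelfand--Tsetlin pattern $\emptyset=\mu^0\prec\mu^1\prec\dots\prec\mu^M=\lambda$, and put $W_j=|\mu^j|-|\mu^{j-1}|$. The probability of a pattern is proportional to the product over $j$ of the $j$th weight raised to the power $W_j$. Since $s_\lambda$ is symmetric, reordering the weights only permutes the $W_j$ in law. In particular $\hat\omega(v)=\EE\prod_{j\le k}v_j^{W_j}$ if $\bar x$ is listed first.

We say that $W_j$ has \emph{class} $h$ if its weight is $x_h$. Let $e_h$ and $\sigma_h^2$ be its mean and variance, and set
\begin{equation}\label{AB}
A_h=e_h+b_h,\qquad B_h^2=\sigma_h^2+b_h' .
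\end{equation}
Then $0\le A_h\le CN$ and $c\sqrt N\le B_h\le CN$.

\begin{lemma}\label{l:fkg}
\begin{enumerate}
\item For arbitrary positive weights, $i\ne j$ and nondecreasing $f$, we have $\Cov(f(W_i),f(W_j))\le0$.
\item If $W_i,W_j$ have classes $g\ne h$, then $|\Cov(W_i,W_j)|\le C\sigma_g\sigma_h\,n/N$.
\item If $W_j$ has class $h$, then $\EE\exp(c|W_j-e_h|/B_h)\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
The patterns form a distributive lattice under entrywise maximum and minimum, and the logarithm of the weight is linear in the entries. So increasing functions are positively correlated \cite{FKG}. We may take $i=1$ and $j=M$. Then $W_i$ is increasing and $W_j$ is decreasing, which proves (1).

The sum of all the $W_j$ is constant. With (1), this gives $m_h|\Cov(W_i,W_j)|\le\sigma_g^2$. Exchange $g$ and $h$ and multiply the two bounds to get (2).

The probability that $W_j=a$ is proportional to $x_h^as_{\lambda/(a)}$, evaluated at the other weights. It is positive exactly for $\lambda_M\le a\le\lambda_1$. The difference $s_{\lambda/(a)}^2-s_{\lambda/(a-1)}s_{\lambda/(a+1)}$ is Schur positive \cite{LPP}. Hence $W_j$ is log-concave, and so it has exponential tails on the scale $1+\sigma_h$. This gives (3).
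\end{proof}

Now list the $m=m_h$ weights of class $h$ first. Given $\mu^m$, the rows below it are uniform. Let $\tilde\ell$ be the vector $\mu^m+\delta$ minus its average, so that $|\tilde\ell_i|\le CN$. Put $\gamma=(W_1+\dots+W_m)/m$ and $V=\|\tilde\ell\|^2/m^2$. By \eqref{hciz},
\begin{equation}\label{cond}
\EE\big[e^{\sum_{j\le m}a_j(W_j-\gamma)}\mid\mu^m\big]=\prod_{i<j}\frac{(a_i-a_j)/2}{\sinh((a_i-a_j)/2)}\int_{U(m)}e^{\Tr(aU\tilde\ell U^*)}dU .
\end{equation}
We have $(U\tilde\ell U^*)_{11}=\sum_i\tilde\ell_iD_i$, with $D$ uniform on the simplex. Hence $W_1$ has conditional mean $\gamma$ and conditional variance $\frac m{m+1}V-\frac{m-1}{12}$. Together with Lemma \ref{l:fkg}(1), this yields
\begin{equation}\label{EV}
\Var\gamma\le\sigma_h^2/m,\qquad \sigma_h^2/2\le\EE V\le2\sigma_h^2+m .
\end{equation}

\begin{lemma}\label{l:gap}
We have $A_h-A_{h+1}\ge c(B_h^2+B_{h+1}^2)/n$. Consequently $\sum_hB_h^2\le CnN$.
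\end{lemma}

\begin{proof}
Let $\theta=\log(x_h/x_{h+1})\asymp1/n$, and let $\Lambda_h(a)=\log\EE e^{a(W-e_h)}$ for $W$ of class $h$. Let $f(a,a')$ be $\log s_\lambda$ after one weight of class $h$ is multiplied by $e^a$ and one of class $h+1$ by $e^{a'}$. Lemma \ref{l:fkg}(1) gives $\partial_a\partial_{a'}f\le0$, and symmetry gives $f(-\theta,\theta)=f(0,0)$. Therefore $f(-\theta,0)+f(0,\theta)\le2f(0,0)$, that is,
\begin{equation}\label{swap}
\Lambda_h(-\theta)+\Lambda_{h+1}(\theta)\le\theta(e_h-e_{h+1}).
\end{equation}

Let $|a|\le C/n$, so that $|a\tilde\ell_i|/m\le C$. For a small constant $\eta>0$, consider the Dirichlet law with parameters $1+\eta a\tilde\ell_i/m\in[\frac12,\frac32]$. Under this law, $a\sum_i\tilde\ell_iD_i$ has mean $\eta a^2V$. Its relative entropy with respect to the uniform law is at most $C\eta^2a^2V$, as one sees by writing both laws through independent Gamma variables. The Gibbs variational principle then gives $\log\EE_De^{a\sum\tilde\ell_iD_i}\ge ca^2V$.

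By Jensen's inequality, \eqref{cond} and \eqref{EV}, it follows that $\Lambda_h(a)\ge a^2(c\sigma_h^2-m_h)$. Inserting this in \eqref{swap}, we obtain
\[
e_h-e_{h+1}\ge c(\sigma_h^2+\sigma_{h+1}^2)/n-CN/n^2 .
\]
Add $b_h-b_{h+1}\ge cN/n$ and use $n\to\infty$ to get the first claim. Summing over $h$ gives the second.
\end{proof}

\begin{proposition}\label{p:couple}
Let $\bar\omega$ be the product of the $n$ block marginals of $\omega$. There is a coupling of $\kappa\sim\omega$ and $\bar\kappa\sim\bar\omega$ with $\EE\|\kappa-\bar\kappa\|^2\le Cn^2$.
\end{proposition}

\begin{proof}
Write $s_\lambda(u,\mathbf z)=\sum_\tau s_{\lambda/\tau}(u)s_\tau(\mathbf z)$, and expand $s_{\lambda/\tau}(u)$ in the products $\prod_hs_{\kappa^h-\delta}(u^h)$. The terms at $u=\bar x$ define a joint law of $(\tau,\kappa)$ with $\kappa\sim\omega$. The partition $\tau$ is distributed as row $M-k$ of the pattern in which $\bar x$ is listed last. Its parts are positively correlated by the FKG inequality. Hence Lemmas \ref{l:fkg}(1) and \ref{l:gap} give
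\begin{equation}\label{vt}
\sum_i\Var\tau_i\le\Var|\tau|\le d\sum_h\sigma_h^2\le CnN .
\end{equation}

For each $h$, take the pattern with top row $\tau$ and weights $\mathbf z$, with $d$ copies of $x_h$ listed first. Let $\Gamma^h(\tau)$ be its row $d$. We construct these patterns for all $\tau$ at once, revealing the entries in a fixed order by applying conditional quantile functions to common uniform variables. By Holley's inequality \cite{Ho}, each conditional law is stochastically increasing in the top row and in the revealed entries. Thus $\Gamma^h(\tau)$ is increasing in $\tau$. Also $\Gamma^h(\tau+p)=\Gamma^h(\tau)+p$ when an integer $p\ge0$ is added to all coordinates.

By symmetry, $\sum_h\frac{m_h-d}d\,\EE|\Gamma^h(\tau)|=|\tau|$. Fix $\tau,\tau'$ and $p\ge0$, and let $\tau''=\tau\vee(\tau'+p)$. Monotonicity gives
\begin{align*}
\sum_{h,i}\EE\big(\Gamma^h_i(\tau)-\Gamma_i^h(\tau')-p\big)_+&\le\sum_h\EE\big(|\Gamma^h(\tau'')|-|\Gamma^h(\tau'+p)|\big)\\
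&\le\frac{Cn}N\big(|\tau''|-|\tau'+p|\big)=\frac{Cn}N\sum_i(\tau_i-\tau_i'-p)_+ .
\end{align*}
For integers $a$ we have $a_+^2=a_++2\sum_{p\ge1}(a-p)_+$. Sum over $p$ with these coefficients, and add the same bound with $\tau$ and $\tau'$ exchanged. The result is
\begin{equation}\label{contr}
\sum_h\EE\|\Gamma^h(\tau)-\Gamma^h(\tau')\|^2\le\frac{Cn}N\|\tau-\tau'\|^2 .
\end{equation}

Take the uniform variables independent of $(\tau,\kappa)$, and let $\tau'$ be an independent copy of $\tau$. The vectors $(\kappa^1,\dots,\kappa^{h-1},\Gamma^h(\tau)+\delta)$ and $(\kappa^1,\dots,\kappa^h)$ have the same transform, because $s_\lambda$ is symmetric. So, given $\kappa^1,\dots,\kappa^{h-1}$, the pair $(\Gamma^h(\tau)+\delta,\Gamma^h(\tau')+\delta)$ couples the conditional law of $\kappa^h$ with its marginal law. Use these conditional couplings successively for $h=1,\dots,n$, as in Marton's method \cite{Ma}. This couples $\omega$ with $\bar\omega$. By \eqref{contr} and \eqref{vt}, the cost is at most $(Cn/N)\cdot nN=Cn^2$.
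\end{proof}

\section{Marginal Distributions}\label{s:marg}

In this section we show that $P$ and $\nu$ almost agree on any bounded number of blocks. We then reduce the study of the boundary layer to that of $P$.

Define the windows $I_h=\{a\in\ZZ:|a-A_h|\le c_0B_h/\eps\}$. If $c_0$ is small, Lemma \ref{l:gap} shows that $I_h$ lies above $I_{h+1}$ at distance at least $cN/n$. For $J\subset[n]$, let $P_J$ and $\nu_J$ be the marginals on the blocks in $J$. Let $I_J$ be the set of $y\in\WW^J$ with $y^h\subset I_h$ for all $h\in J$.

\begin{lemma}\label{l:win}
With probability $1-\negl$, we have $Y^h(t)\subset I_h$ for all $h\in[n]$. Uniformly over sets $J$ of bounded size,
\[
\|P_J-\nu_J\|=\negl,\qquad \sum_{y\notin I_J}(1+\|y\|)^4|\nu_J(y)|=\negl .
\]
\end{lemma}

\begin{proof}
Set $v_j=1$ if $h(j)\notin J$. Otherwise set $v_j=e^{a_j+\ii\theta_j}$, with $a_j=\pm c/B_{h(j)}$ and $|\theta_j|\le\pi$. Assumption \ref{a}(1) implies
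\begin{equation}\label{sums}
\sum_{g\ne h}|x_g-x_h|^{-1}\le Cn\log n,\qquad\sum_{g\ne h}|x_g-x_h|^{-2}\le Cn^2 .
\end{equation}
Apply $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$ to each factor of $R$, and use $|\operatorname{Re}(v_j-1)|\le C(|a_j|+\theta_j^2)$. This gives
\[
\log|R(v)|\le C\sum_j\big(n\log n\,(|a_j|+\theta_j^2)+n^2(a_j^2+\theta_j^2)\big)=o\Big(1+N\sum_j\theta_j^2\Big).
\]
By H\"older's inequality and Lemma \ref{l:fkg}(3), $|\hat\omega(v)|\le C\exp\sum_ja_je_{h(j)}$. With \eqref{Hb} we get $|\hat\nu(v)|\le C\exp\sum_ja_jA_{h(j)}$. Cauchy's estimate in \eqref{inv}, with suitable signs of the $a_j$, now yields
\[
|\nu_J(y)|\le C\prod_{h\in J}\dim y^h\cdot\exp\Big(-c\sum_j\frac{|y_j-A_{h(j)}|}{B_{h(j)}}\Big).
\]
Since $e^{-c/\eps}=\negl$, the tail bound follows.

Let $T\subset\ZZ$ have bounded size. By Lemma \ref{l:sort},
\[
P(\text{all points of $T$ are particles})=\sum_{\phi:T\to[n]}\nu\big(a\in y^{\phi(a)}\text{ for all }a\in T\big).
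\]
By the tail bound, the terms in which some $a\notin I_{\phi(a)}$ contribute $\negl$, even after summation over all $T$ of a given size.

Taking $T$ to be a point shows that, outside an event of probability $\negl$, every particle lies in some window. Taking $d+1$ points of one window shows in the same way that no window holds more than $d$ particles. There are $dn$ particles, so each window holds exactly $d$. This is the first claim.

Finally, let $T$ be the set of coordinates of some $y\in I_J$. The only remaining term is $\nu_J(y)$, so $P_J(y)=\nu_J(y)+\negl$. The set $I_J$ has polynomial size, which completes the proof.
\end{proof}

\begin{lemma}\label{l:free}
There are $n$ Markov chains with the following property. If they are started from $(Y^1(t),\dots,Y^n(t))$ and run independently, the resulting law is within $\negl$ of the law of $(Y^1,\dots,Y^n)$ in total variation. At an $(L,-)$ column of weight $x_h$, the $h$th chain passes from $y$ to an interlacing $y'$ with probability $\dim y'/\dim y$. At all other columns together, its particles travel a total distance $T_h$ with $\EE T_h\le Cn\log n$. In particular
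\begin{equation}\label{red}
0\le\mathcal D_N-\inf_{Q\text{ product}}\dTV(P,Q)\le\negl .
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell$ and $\ell'$ be the particles before and after a column of weight $w$. Up to a constant factor in the weight, the rules are
\[
\begin{array}{lll}
(L,-):&\ell_{j+1}\le\ell_j'<\ell_j,&\text{weight }w^{|\ell|-|\ell'|};\\
(L,+):&\ell_j\le\ell'_j<\ell_{j-1},&\text{weight }w^{|\ell'|-|\ell|};\\
(R,+):&\ell'_j-\ell_j\in\{0,1\},\ \ell'_j>\ell'_{j+1},&\text{weight }w^{|\ell'|-|\ell|}.
\end{array}
\]
The weights factor over blocks. Drop all inequalities that compare particles of different blocks, and call the result the \emph{free model}. Its blocks are independent given their starting points. The true model is the free model conditioned on the dropped inequalities.

Suppose that block $h$ has $q$ particles. At a column other than an $(L,-)$ column of weight $x_h$, the Pieri rules give, for real $u$ near $x_h$,
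\[
\sum_{y'}\mathrm{weight}(y,y')\,u^{|y'|}\dim y'=F(u)^q\,u^{|y|}\dim y .
\]
Here $F(u)$ is $(1-wu)^{-1}$ for type $(L,+)$, it is $1+wu$ for type $(R,+)$, and it is $x_g/|u-x_g|$ for type $(L,-)$ and weight $x_g$. At an $(L,-)$ column of weight $x_h$ we have instead $\sum_{y'}\dim y'=\dim y$.

By backward induction, the total weight of the continuations from $y$ is a finite constant times $x_h^{|y|}\dim y$. The free block is therefore a Markov chain with the stated transitions at its own columns. At any other column all its particles move in one direction, and $|y'|-|y|$ has generating function $(F(x_hv)/F(x_h))^q$, whatever $y$ is.

Thus $T_h$ is a sum of $O(n)$ independent Bernoulli and geometric variables. Each has mean $O(n)$, and by \eqref{sums} the total mean is $O(n\log n)$. Hence $\EE e^{cT_h/n}\le n^C$, and $\max_hT_h\le\sqrt N$ with probability $1-\negl$. At its own columns a block stays within its convex hull. The windows are at distance $cN/n\gg\sqrt N$, so blocks that start in their windows satisfy all dropped inequalities with probability $1-\negl$. Lemma \ref{l:win} finishes the proof.
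\end{proof}

\section{Convergence to the Spectra of GUE Matrices}\label{s:gue}

In this section we prove Theorem \ref{t:main}(1). We pass from Schur functions to matrices through \eqref{hciz}, as in \cite{GP,No,Li}. Conditioning on a deep row and showing that the resulting mixture is trivial is in the spirit of \cite{AG}.

\begin{lemma}\label{l:clt}
Let $p\ge2$ be fixed and let $W_1,\dots,W_p$ have class $h=h(N)$. For fixed real $\theta$,
\[
\EE\exp\Big(\ii\sum_{j\le p}\theta_j\frac{W_j-e_h}{B_h}\Big)=\exp\Big(-\frac{\sigma_h^2}{2B_h^2}\|\theta\|^2\Big)+o(1).
\]
\end{lemma}

\begin{proof}
By \eqref{EV}, $(\gamma-e_h)/B_h\to0$ in probability and $V/B_h^2$ is tight. Pass to a subsequence along which $V/B_h^2$ converges in law to some $V_\infty$. Use \eqref{cond} with $a_j=\ii\theta_j/B_h$ for $j\le p$ and $a_j=0$ otherwise. The prefactor is $1+O(m/N)=1+o(1)$.

Let $g_1,\dots,g_m$ be independent standard complex Gaussian vectors in $\mathbb C^p$, and let $\Sigma=m^{-1}\sum_ig_ig_i^*$. The $p\times p$ corner of $U\tilde\ell U^*/B_h$ has the law of
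\[
\Sigma^{-1/2}\Big(\sum_i\frac{\tilde\ell_i}{mB_h}\,g_ig_i^*\Big)\Sigma^{-1/2}.
\]
Here $\Sigma\to\mathrm{Id}$. The coefficients sum to $0$, are uniformly $O(\eps)$, and have sum of squares $V/B_h^2$. By the Lindeberg theorem, the corner converges to $\sqrt{V_\infty}$ times an independent GUE matrix; this is the Gaussian case of \cite{OV}. Hence $((W_j-e_h)/B_h)_{j\le p}$ converges to $\sqrt{V_\infty}(X_1,\dots,X_p)$, where the $X_j$ are standard normal and independent of each other and of $V_\infty$.

Apply Lemma \ref{l:fkg}(1) to the rescaled $W_1,W_2$ with $f(a)=\min(a_+,1)$. In the limit we get $\Var\EE[f(\sqrt{V_\infty}X_1)\mid V_\infty]\le0$. This conditional expectation is strictly increasing in $V_\infty$, so $V_\infty$ is constant. By Lemma \ref{l:fkg}(3) the variances converge, and the constant is $\lim\sigma_h^2/B_h^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(1)]
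Put $v_j=e^{\ii\theta_j/B_{h(j)}}$ if $h(j)\in J$, and $v_j=1$ otherwise. By \eqref{sums}, $R(v)=1+O(\eps\log n)\to1$. By \eqref{hciz}, $\chi_\kappa(v^h)$ is Lipschitz in $\kappa$ with constant $O(N^{-1/2})$. So Proposition \ref{p:couple} allows us to replace $\omega$ by $\bar\omega$ in \eqref{nu}, with error $O(\eps)$. Lemma \ref{l:clt}, the central limit theorem for the factors $H$, and Lemma \ref{l:win} now give
\[
\hat P(v)\exp\Big(-\ii\sum_j\theta_jA_{h(j)}/B_{h(j)}\Big)\longrightarrow e^{-\|\theta\|^2/2}.
\]
Let the $U_h$ be independent Haar unitary matrices. By \eqref{hciz}, the left side is, up to $o(1)$, the joint characteristic function of the matrices $U_h(Y^h(t)-A_h)U_h^*/B_h$, $h\in J$, at the diagonal matrices $\theta^h$. By unitary invariance, these matrices converge to independent GUE matrices.

Now use Lemma \ref{l:free}. The displacements $T_h$ are $o(B_h)$ in probability. After rescaling, the kernel $\dim y'/\dim y$ from $q$ to $q-1$ particles converges to the density $(q-1)!\,\Delta(y')/\Delta(y)$ on interlacing vectors. The convergence is locally uniform over $y$ with distinct coordinates. This density is the transition kernel of the GUE minor process \cite{Ba}.
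\end{proof}

\section{Independence}\label{s:ind}

In this section we prove Theorem \ref{t:main}(2). We split the randomness of the $+$ columns into two parts. One part absorbs the interaction $R$. The other turns the coupling of Proposition \ref{p:couple} into a total variation bound.

Fix a small constant $\beta>0$, and define
\[
\hat\alpha(v)=R(v)\prod_j\Big(\frac{1+\beta u_j}{1+\beta\bar x_j}\Big)^N,\qquad f_h(v)=\frac{H(x_hv)}{H(x_h)}\Big(\frac{1+\beta x_h}{1+\beta x_hv}\Big)^N .
\]
With $\pi=\bigotimes_h\pi_{f_h}$, formula \eqref{nu} becomes
\begin{equation}\label{three}
\nu=\omega\star\pi\star\alpha .
\end{equation}

\begin{lemma}\label{l:kr}
If $\rho$ is below a small constant, there is a product probability measure $Q'$ with $\|\alpha-Q'\|\le C\rho$.
\end{lemma}

\begin{proof}
Let $N'=N+k-1$. For $0\le p<k$, the ratio $\binom N{a-p}/\binom{N'}a$ is a polynomial of degree $k-1$ in $a$. The coefficient of $u^y$ in $\Delta(u)\prod_j(1+\beta u_j)^N$ is $\det\big[\binom N{y_i-k+j}\beta^{y_i-k+j}\big]$. It is therefore a constant times $\Delta(y)\prod_j\binom{N'}{y_j}\beta^{y_j}$. By \eqref{inv},
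\[
\alpha(y)\ \propto\ {\prod}'(y_i-y_j)\ \prod_h\Delta(y^h)^2\ \prod_j\binom{N'}{y_j}(\beta\bar x_j)^{y_j}.
\]

Put $\bar y_j=N'\beta\bar x_j/(1+\beta\bar x_j)$, and define $\zeta_{ij}$ by $y_i-y_j=(\bar y_i-\bar y_j)(1+\zeta_{ij})$. Then $\sum'\zeta_{ij}=\sum_j\eta_{h(j)}(y_j-\bar y_j)$ for some numbers $\eta_h$. By \eqref{sums}, $|\eta_h|\le Cn\log n/N=o(N^{-1/2})$. Let $Q$ be the product probability measure
\[
Q(y)\propto\prod_h\Delta(y^h)^2\prod_j\binom{N'}{y_j}(\beta\bar x_je^{\eta_{h(j)}})^{y_j}.
\]
Then $\alpha=\Phi Q/\EE_Q\Phi$, where $\Phi=\prod'(1+\zeta_{ij})e^{-\zeta_{ij}}$.

Let $G_h=\|y^h-\bar y^h\|/\sqrt N$. The $h$th factor of $Q$ is the law of $d$ independent binomial variables, reweighted by $\Delta^2/\EE\Delta^2$. The binomials have means $\bar y_j+o(\sqrt N)$ and variances of order $N$. By the central limit theorem $\EE\Delta^2\ge cN^{d(d-1)/2}$, so the reweighting factor is at most $C(1+G_h)^{d(d-1)}$. Hoeffding's inequality gives $\EE_Qe^{cG_h^2}\le C$. For $i,j$ in blocks $g\ne h$,
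\begin{equation}\label{zeta}
|\zeta_{ij}|\le C\eps\,\frac{G_g+G_h}{|g-h|},\qquad\text{so}\qquad{\sum}'\zeta_{ij}^2\le C\eps^2\sum_hG_h^2 .
\end{equation}

Let $\Omega=\{\max_hG_h\le c_1/\eps\}$, with $c_1$ so small that all $|\zeta_{ij}|\le\frac12$ on $\Omega$. Then $Q(\Omega)\to1$, and $Q'=Q(\cdot\mid\Omega)$ is a product measure. We have $|\Phi|\le\exp(\frac12\sum'\zeta_{ij}^2)$ everywhere, and $\Phi\ge\exp(-\sum'\zeta_{ij}^2)$ on $\Omega$. A union bound and Jensen's inequality give, respectively,
\[
\EE_Q[|\Phi|;\Omega^c]\le Cn\exp(Cn\eps^2-c\eps^{-2}),\qquad\EE_Q[\Phi;\Omega]\ge\tfrac12\exp(-Cn\eps^2).
\]
Since $n\eps^2=\rho^2\eps^{-2}$ and $\rho$ is small, the ratio of these two expectations is $\negl$. Write $Z=\log\Phi$ on $\Omega$, and take expectations under $Q'$ from now on. We have shown that $\|\alpha-e^ZQ'/\EE e^Z\|=\negl$.

Let $Z_h$ be the value of $Z$ after block $h$ is resampled, and let $G_h'$ be the new value of $G_h$. By \eqref{zeta},
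\[
|Z-Z_h|\le C\eps^2\Big(G_h^2+G_h'^2+\sum_{g\ne h}\frac{G_g^2}{(g-h)^2}\Big).
\]
Hence $\mathcal V:=\sum_h\EE[(Z-Z_h)_+^2\mid y]\le C\eps^4\sum_h(1+G_h^4)$. For a function of independent variables, the exponential Efron--Stein inequality \cite[Theorem 2]{BLM} states that
\[
\log\EE e^{a(Z-\EE Z)}\le\frac{a\theta}{1-a\theta}\log\EE e^{a\mathcal V/\theta}\qquad(a,\theta>0,\ a\theta<1).
\]
Take $a=2$ and $\theta=\frac14$. On $\Omega$ the variables $\eps^4G_h^4$ are bounded, so $\EE e^{C\eps^4(1+G_h^4)}\le1+C\eps^4$. Therefore $\EE e^{2Z}/(\EE e^Z)^2\le e^{Cn\eps^4}=e^{C\rho^2}$. By the Cauchy--Schwarz inequality, $\EE|e^Z/\EE e^Z-1|\le C\rho$.
\end{proof}

\begin{lemma}\label{l:smooth}
There is a product probability measure $\tilde\pi$ with $\|\pi-\tilde\pi\|\le C\eps$ such that, for all $\kappa,\bar\kappa\in\WW^n$ with coordinates in $[0,KN+d]$,
\[
\|\mathbf 1_\kappa\star\tilde\pi-\mathbf 1_{\bar\kappa}\star\tilde\pi\|\le C\|\kappa-\bar\kappa\|/\sqrt N+\negl .
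\]
\end{lemma}

\begin{proof}
Fix $h$ and write $f=f_h$. Let $\mathsf b$ and $\mathsf s$ be the first two derivatives of $\log f(e^a)$ at $a=0$. If $\beta$ is small, then $\mathsf s\asymp N$. Let $\varphi$ be the normal density with mean $\mathsf b$ and variance $\mathsf s$. Put $f^\circ(v)=\sum_j\varphi(j)v^j/\sum_j\varphi(j)$ and $\tilde\pi=\bigotimes_h\pi_{f_h^\circ}$. This is a probability measure, by \eqref{km} and \eqref{qz} below.

Let $v=e^\xi$, where $\xi=a+\ii\theta$, $a=\pm N^{-1/2}$ and $|\theta|\le\pi$. For small $\beta$, \eqref{Hb} gives $|f(v)|\le Ce^{\mathsf ba-cN\theta^2}$. Compare $f(v)$ with $e^{\mathsf b\xi+\mathsf s\xi^2/2}$ by Taylor's formula, and compare $f^\circ(v)$ with the same function by Poisson summation. This gives
\[
|f(v)-f^\circ(v)|\le CN^{-1/2}e^{\mathsf ba-cN\theta^2}.
\]
The backward difference $\nabla$ of the coefficients corresponds to multiplication by $1-v$. By Cauchy's formula, for $p<d$,
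\[
|\nabla^p\check f(j)|\le CN^{-(p+1)/2}e^{-|j-\mathsf b|/\sqrt N}.
\]
The same bound holds for $f^\circ$, and it holds for $f-f^\circ$ with an extra factor $N^{-1/2}$. Column operations in \eqref{km}, with $\kappa=\delta$, give $\pi_f(y)=\pm\dim y\,\det[\nabla^{j-1}\check f(y_i)]$. Also $\dim y\le CN^{d(d-1)/4}\prod_i(1+|y_i-\mathsf b|/\sqrt N)^d$. Expanding the determinants and summing over $y$, we find $\|\pi_f-\pi_{f^\circ}\|\le CN^{-1/2}$. Hence $\|\pi-\tilde\pi\|\le(1+CN^{-1/2})^n-1\le C\eps$.

For strictly decreasing $z\in\mathbb R^d$ and $y\in\WW$, formula \eqref{hciz} gives
\begin{equation}\label{qz}
q_z(y):=\frac{\Delta(y)}{\Delta(z)}\det[\varphi(y_i-z_j)]=c_{d,\mathsf s}\,\Delta(y)^2\int_{U(d)}e^{-\|U(y-\mathsf b)U^*-z\|^2/2\mathsf s}\,dU,
\end{equation}
with $c_{d,\mathsf s}>0$. By the Cauchy--Binet formula,
\[
\sum_yq_z(y)=\frac1{\Delta(z)}\det\Big[\sum_{a\in\ZZ}a^{d-i}\varphi(a-z_j)\Big].
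\]
Suppose that $\|z\|\le CN$ and $\Delta(z)\ge1$. By Poisson summation, each entry is within $O(e^{-cN})$ of the corresponding integral, which is a monic polynomial of degree $d-i$ in $z_j$. So $\sum_yq_z(y)=1+O(e^{-cN})$.

This applies to $z=(\kappa^h+\bar\kappa^h)/2$. The Cauchy--Schwarz inequality in \eqref{qz} gives
\[
\sqrt{q_{\kappa^h}(y)q_{\bar\kappa^h}(y)}\ge e^{-\|\kappa^h-\bar\kappa^h\|^2/8\mathsf s}\,q_z(y).
\]
By \eqref{km}, $\mathbf 1_{\kappa^h}\star\pi_{f^\circ}=(1+O(e^{-cN}))\,q_{\kappa^h}$. Sum over $y$ and multiply over $h$. The Hellinger affinity of $\mathbf 1_\kappa\star\tilde\pi$ and $\mathbf 1_{\bar\kappa}\star\tilde\pi$ is then at least $e^{-C\|\kappa-\bar\kappa\|^2/N}-\negl$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(2)]
We may assume that $\rho$ is small, since $\mathcal D_N\le1$. By Proposition \ref{p:couple} and Lemma \ref{l:smooth}, $\|\omega\star\tilde\pi-\bar\omega\star\tilde\pi\|\le C\eps$. The measure $Q^*=\bar\omega\star\tilde\pi\star Q'$ is a product probability measure. From \eqref{three} and Lemmas \ref{l:kr} and \ref{l:smooth}, we obtain $\|\nu-Q^*\|\le C(\rho+\eps)$. By Lemma \ref{l:sort},
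\[
\|P-\nu\|=\|\nu\|-1\le\|\nu-Q^*\|.
\]
Hence $\|P-Q^*\|\le C(\rho+\eps)$, and \eqref{red} completes the proof.
\end{proof}

\section{Failure of Independence}\label{s:low}

In this section we prove Theorem \ref{t:main}(3), and then show that it needs Assumption \ref{a}(2). A competing product measure may have arbitrary marginals. We remove their effect by comparing two independent samples.

For $y,\tilde y\in\WW^n$, put $\xi_h=(|y^h|-|\tilde y^h|)/B_h$. Let $\mathcal G$ be the set of odd $h<n$ with $B_h^2+B_{h+1}^2\le C_0N$. By Lemma \ref{l:gap}, it has at least $n/4$ elements if $C_0$ is large. Define
\[
S(\xi)=\frac1{\sqrt n}\sum_{h\in\mathcal G}\xi_h\xi_{h+1},\qquad S_2(\xi)=\frac1n\sum_{h\in\mathcal G}\xi_h^2\xi_{h+1}^2 .
\]
Moments and cumulants under a signed measure of mass $1$ are defined by the usual formulas.

\begin{lemma}\label{l:mom}
Under $\nu\otimes\nu$, we have $\EE S\ge c\rho$, $|\Var S|\le C$ and $|\EE S_2|\le C$.
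\end{lemma}

\begin{proof}
We have $\chi_y(e^a,\dots,e^a)=e^{a(|y|-|\delta|)}$. So \eqref{nu} shows that $\xi$ has the law of an independent sum $\xi'+\xi''$, where each summand is symmetric under a global change of sign. The vector $\xi'$ is built from $\omega\otimes\omega$ in the same way as $\xi$. The signed law of $(B_h\xi''_h)_h$ has cumulant generating function $\Psi(a)+\Psi(-a)$, where
\[
\Psi(a)=d\sum_h\log\frac{H(x_he^{a_h})}{H(x_h)}+d^2\sum_{g<h}\log\frac{x_ge^{a_g}-x_he^{a_h}}{x_g-x_h}.
\]
Consider a cumulant of $\xi''$ of order $p\in\{2,4\}$. It is $O(1)$ if it involves one index. It is $O(\eps^p|g-h|^{-p})$ if it involves exactly two indices $g,h$. It vanishes if it involves more. In particular, for $g\ne h$,
\[
\Cov(\xi_g'',\xi_h'')=\frac{2d^2x_gx_h}{(x_g-x_h)^2B_gB_h}.
\]
This is at least $c\eps^2$ when $h\in\mathcal G$ and $g=h+1$. On the other hand, Lemma \ref{l:fkg}(2) gives $|\Cov(\xi_g',\xi_h')|\le Cn/N=C\eps^2/n$. As $n\to\infty$, we conclude that $\EE S\ge c\sqrt n\,\eps^2=c\rho$.

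The moments of $\xi'$ of order at most four are bounded by Lemma \ref{l:fkg}(3). Those of $\xi''$ are bounded by the cumulant estimates. So $|\EE S_2|\le C$.

Write $S(\xi)=S(\xi')+S(\xi'')+S'$, where $S'$ is bilinear in $\xi'$ and $\xi''$. The three terms are uncorrelated. The covariance matrices of $\xi'$ and $\xi''$ have bounded absolute row sums, so $|\Var S'|\le C$. The same fact bounds the products of covariances that occur in $\Var S(\xi'')$. The pairs $\{h,h+1\}$, $h\in\mathcal G$, are disjoint, so fourth cumulants enter only through the diagonal terms. Hence $|\Var S(\xi'')|\le C$.

It remains to treat $S(\xi')$. Apply Proposition \ref{p:couple} to both samples. We obtain a vector $\bar\xi$ with independent symmetric coordinates, the same marginals as $\xi'$, and $\EE\|\xi'-\bar\xi\|^2\le C\eps^2$. By independence, $\EE S(\bar\xi)^2\le C$. All coordinates of $\xi'$ and $\bar\xi$ are $O(\sqrt N)$. By Lemma \ref{l:fkg}(3), they are all at most $C\log N$ in absolute value outside an event of probability $N^{-10}$. Outside that event, $|S(\xi')-S(\bar\xi)|\le C\log N\,\|\xi'-\bar\xi\|$. Therefore $\EE S(\xi')^2\le C+C\eps^2\log^2N\le C$.
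\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(3)]
Redefine $\xi_h$ to be $0$ unless both $y^h$ and $\tilde y^h$ lie in $I_h$. Each monomial in $S$, $S^2$ and $S_2$ involves at most four blocks. By Lemma \ref{l:win}, its expectation under $P\otimes P$ is within $\negl$ of the expectation of the original monomial under $\nu\otimes\nu$. So under $P\otimes P$,
\[
\mu:=\EE S\ge c\rho,\qquad\Var S\le C,\qquad\EE S_2\le C .
\]
Let $Q$ be any product probability measure on $\WW^n$. Under $Q\otimes Q$ the $\xi_h$ are independent and symmetric. The same is then true of the products $\xi_h\xi_{h+1}$, $h\in\mathcal G$.

Let $L=2\EE_{P\otimes P}S^2/\mu$, and let $S^L=\max(-L,\min(S,L))$. The mean of $S^L$ under $Q\otimes Q$ is $0$. Since $|S-S^L|\le S^2/L$, its mean under $P\otimes P$ is at least $\mu/2$. Thus $\mu/2\le2L\,\dTV(P\otimes P,Q\otimes Q)\le4L\,\dTV(P,Q)$, and
\[
\dTV(P,Q)\ge\frac{\mu^2}{16(\mu^2+C)}\ge c\min(\rho^2,1).
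\]

For the second bound we may assume $\mu\ge1$. Let $\mathcal E=\{S\ge\mu/2,\ S_2\le\mu\}$. By the Chebyshev and Markov inequalities, $(P\otimes P)(\mathcal E^c)\le C/\mu$. Under $Q\otimes Q$, given the absolute values of the products, $S$ has mean $0$ and variance $S_2$. So $(Q\otimes Q)(\mathcal E)\le4/\mu$. It follows that
\[
(1-\dTV(P,Q))^2\le1-\dTV(P\otimes P,Q\otimes Q)\le C/\rho .
\]
Both bounds pass to $\mathcal D_N$ by \eqref{red}.
\end{proof}

The proof used that the covariances produced by the left boundary are spread over about $N/n$ columns of each weight. Without this, a suitable left boundary removes the dependence.

\begin{proposition}\label{p:ex}
In Assumption \ref{a}, replace (2) by $m_h=d$ for all $h$. Let $\lambda$ have $d$ parts equal to $(n-h)\lfloor N/n\rfloor$ for each $h\in[n]$. Then $\mathcal D_N=\negl$ in the whole range $n=o(\sqrt N/\log N)$. The conclusion of Theorem \ref{t:main}(1) holds with $A_h=c_h+b_h$ and $B_h^2=b_h'$, where $c_h=(n-h)(\lfloor N/n\rfloor+d)$.
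\end{proposition}

\begin{proof}
There are now $dn$ particles at every $i\le t$, so the blocks are defined on the whole graph. Block $h$ starts from the deterministic vector $\delta+c_h$. Consider the free model from the proof of Lemma \ref{l:free}, run from the left boundary. Its law is a product measure.

For $i\le t$, let $H_i$ be the part of $H$ that comes from the columns before $i$. Let $f(v)=H_i(x_hv)/H_i(x_h)$ and $b_h(i)=f'(1)$. At $i$, the free block $h$ has the law $\pi_f$ translated by $c_h$. Cauchy's estimate in \eqref{inv}, on circles of radii $e^{\pm1/\sqrt N}$, gives
\[
\pi_f(y)\le C\dim y\,\exp\Big(-\sum_j|y_j-b_h(i)|/\sqrt N\Big).
\]
So, with probability $1-\negl$, block $h$ lies within $N/(5n)$ of $c_h+b_h(i)$ for all $h$ and all $i\le t$. We have $b_h(i)\ge b_{h+1}(i)$ and $b_h(i+1)-b_h(i)=O(1)$. On this event the blocks stay $cN/n$ apart, and all dropped inequalities hold up to $t$. The estimate on $T_h$ in Lemma \ref{l:free} covers the boundary layer.

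The true law is therefore within $\negl$ of the free law. At $t$, the free block $h$ has transform $\prod_jv_j^{c_h}H(x_hv_j)/H(x_h)$. Convergence to the GUE minor process follows from the central limit theorem for $H$, as at the end of Section \ref{s:gue}.
\end{proof}

\end{document}
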